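# Tight Depth Bounds and the Price of Interpretability in Lipschitz Optimal Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree policy decides whether to stop a stochastic system by asking a sequence of simple questions about its state. We determine how many questions are needed in the worst case. We consider Markovian problems on $[0,1]^n$ with $T\ge3$ periods, $L$-Lipschitz rewards and continuation values, and transition densities bounded by $\lambda\ge2$. Ciocan and Mišić proved that depth $T+n\lceil\log_2(2TL\lambda\sqrt n/\epsilon)\rceil$ suffices for an optimality gap of $\epsilon$, and asked whether this can be lowered. We show that, when $\epsilon/L$ is below an absolute constant, the worst-case depth is
$$\log_2T+n\log_2(L/\epsilon)+\tfrac n2\log_2 s\pm O(n),\qquad s=\min\{n,\ln(\lambda T)\}.$$
The lower bound holds for a plain call payoff, even if the tree may split on the payoff. It extends to oblique splits, and to any fixed family of splits whose VC dimension is polynomial in $n$, provided that $\ln(TL/\epsilon)$ is also polynomial in $n$. We also determine the best worst-case gap of an arbitrary policy class of given VC dimension. At equal and sufficiently large size, the worst-case gap of axis-aligned trees exceeds this optimum by a factor $\Theta(\sqrt{n/s})$.

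## 1. Introduction

In an optimal stopping problem, a decision maker watches a stochastic system and chooses one moment at which to collect a state-dependent reward. The usual way to handle a high-dimensional state is to fit a linear combination of basis functions and act greedily with respect to it. The resulting policy can be hard to explain. Ciocan and Mišić (2018) proposed using a binary tree instead. The explanation of a decision is then a path from the root to a leaf, and the depth of the tree is the length of the longest explanation.

Their work raises two questions. The first, posed at the end of their Section 3.6, is whether their guarantee on the depth of a near-optimal tree can be improved under the same assumptions. The second, discussed informally in their introduction, is how much performance one gives up by insisting on a tree. We answer both in the worst case over their class of Lipschitz instances with bounded transition densities. Both answers involve the quantity $s=\min\{n,\ln(\lambda T)\}$, which measures how rare a set of states can be while still affecting the expected reward.

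Our contributions are the following. They assume $T\ge3$, $\lambda\ge2$, and $\epsilon/L$ below an absolute constant.

1. **Optimal depth.** We show that the worst-case number of leaves of an $\epsilon$-optimal tree is $T\cdot\Theta(L\sqrt s/\epsilon)^n$, and that the worst-case depth is the logarithm of this number up to $O(n)$. Thus the earlier term $T$ becomes $\log_2T$, and the term $n\log_2(\lambda T\sqrt n)$ becomes $\frac n2\log_2s$. The remaining term, which is doubly logarithmic in $\lambda T$ when $\lambda T\le e^n$, is necessary.

2. **Richer splits.** One might hope to shorten the tree with oblique splits, engineered features or small neural networks at the nodes. We show that any fixed family of splits saves only $O(n)$ levels in the worst case, as long as its VC dimension and $\ln(TL/\epsilon)$ are polynomial in $n$. The implied constant depends on the degree of the polynomial. Such a saving is worth only a constant factor in $\epsilon$.

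3. **Price of interpretability.** Consider a size budget $TM^n$, where $M$ is at least a large constant times $\sqrt s$. Trees with this many leaves have worst-case gap $\Theta(L\sqrt s/M)$. The best policy class with this VC dimension has worst-case gap $\Theta(Ls/(M\sqrt n))$, and a basis-function architecture attains it. Trees are therefore optimal up to a constant factor exactly when $\ln(\lambda T)$ is at least of order $n$.

Section 2 reviews related work. Section 3 defines the model and states the theorems, Section 4 describes the hard instances, and Section 5 concludes. Proofs appear in the electronic companion after the references.

## 2. Literature review

Our results connect three lines of research.

**Interpretable policies.** The closest work is Section EC.1.5 of Ciocan and Mišić (2018), which proves the depth bound quoted in the abstract by adding up the errors of a grid policy over time. We keep the grid. We avoid the accumulation of errors by stopping whenever stopping is nearly optimal, a classical device (Shiryaev 1978), and by using concentration of measure within each cell. Mansour et al. (2022) show that mazes of fixed dimension have shallow optimal tree policies. Bertsimas et al. (2019) formalize a price of interpretability for predictive models, and Bressan et al. (2024) classify when a concept can be approximated by shallow trees over a given family of splits. We know of no earlier matching lower bound for the stopping model studied here.

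**Approximation by trees.** Tan et al. (2021) use rate-distortion theory to show that axis-aligned regression trees suffer from the curse of dimensionality even on additive functions. Cattaneo et al. (2022) and O'Reilly (2024) show that oblique splits help for functions built from ridge functions. Our lower bounds need a different argument. A stopping policy only has to find the sign of a function, and our instances must resist splits of arbitrary shape.

**Approximation of Lipschitz functions.** The order $\epsilon^{-n}$ in fixed dimension goes back to Kolmogorov and Tikhomirov (1959). Maiorov and Ratsaby (1999) prove corresponding lower bounds for classes of bounded pseudo-dimension. Our concern is the dimension-dependent factor that such rates leave unspecified. Hsu et al. (2021) approximate Lipschitz functions in $L_2$ by trigonometric polynomials whose frequencies lie in a Euclidean ball, using polynomially many terms at fixed accuracy. We use such polynomials too, but we need to control exponentially rare errors, and we show that the resulting dependence on $s$ is optimal. Other borrowed techniques are credited where they are used.

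## 3. Problem definition and main results

Sections 3.1 and 3.2 introduce the instances and policy classes. Sections 3.3–3.5 state the three theorems.

### 3.1. Optimal stopping model

The state $x(t)$ lies in $\mathcal X=[0,1]^n$ for $t\in[T]=\{1,\dots,T\}$, and $x(1)=\bar x$ is fixed. A policy is a Borel map $\pi:[T]\times\mathcal X\to\{\mathbf{stop},\mathbf{go}\}$. If it first stops at time $\tau$, it earns $\beta^{\tau-1}g(\tau,x(\tau))$, where $\beta\in(0,1]$. If it never stops, it earns zero. Its expected reward is $J^\pi(\bar x)$. We adopt the assumptions of Ciocan and Mišić (2018, Section EC.1.5).

**Assumption 1.** *The process is Markovian, with transition kernels that may depend on $t$.*

The continuation values and value functions are given by $C_T^*=0$ and
$$C_t^*(x)=\mathbb E[J_{t+1}^*(x(t+1))\mid x(t)=x],\qquad J_t^*=\max\{g(t,\cdot),\beta C_t^*\}.$$

**Assumption 2.** *Each $g(t,\cdot)$ and each $C_t^*$ is $L$-Lipschitz in the Euclidean norm.*

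**Assumption 3.** *The conditional law of $x(t+1)$ given $x(t)$ has density at most $\lambda$.*

Throughout, $n\ge1$, $T\ge3$, $\lambda\ge2$ and $L>0$. An *instance* is a problem satisfying Assumptions 1–3 with these parameters. A *call instance* also has $\beta=1$ and $g(t,x)=\frac L2(x_1-\frac12)^+$. The *gap* of $\pi$ is $J_1^*(\bar x)-J^\pi(\bar x)$, and $\pi$ is *$\epsilon$-optimal* if its gap is at most $\epsilon$. We write
$$\ell=\ln(\lambda T),\qquad s=\min\{n,\ell\},\qquad d^*=\log_2T+n\log_2\frac{L\sqrt s}{\epsilon}.$$
Note that $\ell>1$ and $1\le s\le n$.

The symbol $|\cdot|$ applied to a set denotes Lebesgue measure, multiplied by counting measure on periods where appropriate. Cardinality is written $\#$. The positive constants $c$ and $C$ are absolute, and $C_a$ depends only on $a$. Their values may change between occurrences.

### 3.2. Policy classes

A *tree policy* is a binary tree whose splits have the form $x_i\le\theta$ or $t\le\theta$ and whose leaves carry actions. More generally, given a family $\mathcal H$ of Borel subsets of $[T]\times\mathcal X$, an *$\mathcal H$-tree* may test membership in any set of $\mathcal H$ at each split.

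A *linear architecture* consists of functions $\psi_1,\dots,\psi_B$ on $\mathcal X$. Its policies stop when $\sum_br_{t,b}\psi_b(x)\ge0$, so it has $TB$ coefficients.

We measure an arbitrary policy class by the VC dimension of its stopping regions. This is the largest number of pairs $(t,x)$ on which the class realizes every assignment of actions. For a linear architecture it is at most the number of coefficients. For the class of trees with at most $N$ leaves it is at least $N$, so charging trees only for their leaves is favorable to them.

### 3.3. Optimal depth of tree policies

**Theorem 1.**

(a) *If $0<\epsilon\le L$, every instance has an $\epsilon$-optimal tree policy with at most $T(5L\sqrt s/\epsilon)^n$ leaves and depth at most $d^*+3n+1$.*

(b) *If $0<\epsilon\le10^{-7}L$, there is a call instance on which every $\epsilon$-optimal tree policy has at least $T(cL\sqrt s/\epsilon)^n$ leaves, and hence depth at least $d^*-Cn$.*

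We comment on two features of this theorem. First, it assumes no relation among $n$, $T$ and $\lambda$. Second, splits on the payoff are central to the experiments of Ciocan and Mišić. In a call instance such a split is equivalent to a split on $x_1$, so part (b) covers them.

### 3.4. Trees with richer splits

**Theorem 2.** *Let $a\ge1$ be an integer and let $0<\epsilon\le10^{-7}L$. Suppose that the VC dimension of $\mathcal H$ and the number $\ln(TL/\epsilon)$ are both at most $(2n)^a$. Then there is a call instance on which every $\epsilon$-optimal $\mathcal H$-tree has depth at least $d^*-C_an$.*

The family $\mathcal H$ may depend on the parameters and on the call payoff. The tree may choose its splits from $\mathcal H$ with full knowledge of the instance. Examples include all halfspaces and all polynomial inequalities of a fixed degree.

### 3.5. Price of interpretability

**Theorem 3.** *There is an absolute constant $c_0>0$ for which the following hold.*

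(a) *If $0<\epsilon\le c_0L\min\{1,s/\sqrt n\}$, some linear architecture with at most $T\big(16Ls/(\epsilon\sqrt n)\big)^n$ coefficients contains an $\epsilon$-optimal policy for every instance.*

(b) *In the same range of $\epsilon$, any policy class containing an $\epsilon$-optimal policy for every call instance has VC dimension at least $T\big(cLs/(\epsilon\sqrt n)\big)^n$.*

(c) *For every $\epsilon>0$, some linear architecture with at most $T(n+1)^{(4L\ell/\epsilon)^2}$ coefficients contains an $\epsilon$-optimal policy for every instance.*

Fix $T$, $\lambda$ and a sufficiently small ratio $\epsilon/L$. By part (c), polynomially many basis functions in $n$ suffice. By Theorem 1(b), trees need exponentially many leaves.

Define the *worst-case gap* of a policy class as the supremum over instances of the infimum of the gaps of its members. Solving Theorems 1 and 3 for $\epsilon$ gives the following comparison.

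**Corollary 1.** *Let $M\ge C\sqrt s$. The class of tree policies with at most $TM^n$ leaves has worst-case gap $\Theta(L\sqrt s/M)$. The infimum of the worst-case gap over all classes of VC dimension at most $TM^n$ is $\Theta(Ls/(M\sqrt n))$. The ratio of the two is*
$$\Theta\left(\sqrt{\frac{n}{\min\{n,\ln(\lambda T)\}}}\right),$$
*and all implied constants are absolute.*

## 4. Construction of hard instances

Rescaling rewards rescales $L$ and $\epsilon$ together, so all lower bounds are proved with $L=2$. We first turn a classification problem into a stopping problem, and then construct a classification problem that is hard for trees.

### 4.1. From labelings to stopping problems

A *labeling* is a Borel function $\varphi(t,x)$ with values in $\{-1,0,1\}$. It is *$\eta$-separated* if $\varphi(t,x)=1$ and $\varphi(t,y)=-1$ imply $\|x-y\|\ge2\eta$. A policy *errs* where it continues on a label $1$ or stops on a label $-1$. Put
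$$Q_0=[\tfrac9{16},\tfrac58]\times[0,1]^{n-1},\qquad Z_0=\{2,\dots,T-1\}\times Q_0.$$

**Proposition 1.** *Let $\eta=10^5\epsilon\le1/32$. Let $\varphi$ be an $\eta$-separated labeling of $Z_0$ such that $A=\{\varphi\ne0\}$ satisfies $\lambda|A|\ge10^{-4}$. There is a call instance with $L=2$ on which every $\epsilon$-optimal policy errs on a set of measure less than $|A|/8$.*

The labeled set needs volume only of order $1/(\lambda T)$ per period. The rest of the space can be used to keep opposite labels apart. This is how $s$ enters the lower bounds.

### 4.2. Labelings that simple regions cannot predict

**Proposition 2.** *Let $a\ge1$ and $1\le k\le n$ be integers, let $\eta>0$, and put $w=(\eta/\sqrt k)^n$. Let $Z$ be the product of a finite set of periods and a bounded box in $\mathbb R^n$, with $|Z|>0$. Let $\mathcal K$ be a finite family of Borel subsets of $Z$ with $\ln\#\mathcal K\le(2n)^a$. Then there are $\rho\in[80^{-k},1]$ and an $\eta$-separated labeling $\varphi$ of $Z$ such that*
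$$\int_Z|\varphi|\ge1.6\rho|Z|\qquad\text{and}\qquad\Big|\int_K\varphi\Big|\le\rho|K|+C_a^nw\tag{1}$$
*for every Borel $K\subseteq Z$ whose symmetric difference with some member of $\mathcal K$ has measure at most $w$.*

We will take $k$ of order $s$ and let $\mathcal K$ approximate the possible leaves. Summing (1) over the leaves shows that an accurate tree needs many of them.

The construction has two layers. A Gaussian random field maps the state into $\mathbb R^k$. The label is then read from two well-separated periodic subsets of $\mathbb R^k$, which have almost the same probability under every sufficiently wide Gaussian distribution. The main step is to show that polynomially many observations of the field leave its value uncertain everywhere outside a set of volume $C_a^nw$. A moment argument then shows that a much larger region is very unlikely to contain an excess of either label.

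## 5. Conclusion

Under the assumptions of Ciocan and Mišić, and for small $\epsilon/L$, we have determined the worst-case size of a near-optimal tree policy up to a constant factor in the accuracy. A uniform grid with a slight bias toward stopping attains this size. At equal and sufficiently large size, basis functions reduce the worst-case gap by a factor of order $\sqrt{n/s}$, and no policy class does better.

Our constants are not optimized, and our hard instances have irregular, time-dependent dynamics. The results are therefore consistent with the good performance of small trees on option pricing benchmarks. Theorem 3 concerns the existence of good coefficients, not an algorithm for finding them. Theorem 2 bounds depth, and we leave open whether very deep trees with rich splits can have substantially fewer leaves.

---

# Electronic companion: Proofs

A random variable $Y$ is *$\sigma$-subgaussian* if $\mathbb Ee^{\theta Y}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$. In Gaussian and Fourier formulas, $\pi$ is the usual constant. We use the following standard facts.

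- **Volume of balls.** A ball of radius $R$ in $\mathbb R^n$ has volume at most $(R\sqrt{2\pi e/n})^n$.
- **Gaussian concentration** (Boucheron et al. 2013). A centered $\sigma$-Lipschitz function of a standard Gaussian vector is $\sigma$-subgaussian.
- **Gaussian suprema** (Adler and Taylor 2007). Consider continuous centered Gaussian processes on a compact set. A process with smaller mean-square increments has a smaller expected supremum (Sudakov–Fernique). If all variances are at most $\sigma^2$, the supremum exceeds its mean by $u>0$ or more with probability at most $e^{-u^2/2\sigma^2}$ (Borell–TIS).
- **Minkowski–Hlawka** (Conway and Sloane 1999). For every $k$ and $R>0$, some lattice in $\mathbb R^k$ has no nonzero vector shorter than $R$ and has determinant at most the volume of a ball of radius $R$.
- **VC classes.** A class of VC dimension $V$ has at most $\sum_{i\le V}\binom Mi$ traces on $M$ points (Sauer–Shelah). For any probability measure and $\zeta\in(0,1]$, it has a $\zeta$-net of size at most $e(V+1)(2e/\zeta)^V$ for the measure of symmetric difference (Haussler 1995).

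## EC.1. Upper bounds

Let $D_t=g(t,\cdot)-\beta C_t^*$. This function is $2L$-Lipschitz.

**Lemma EC.1.** *Let $\gamma\ge0$ and let $\hat D_2,\dots,\hat D_T$ be bounded Borel functions. Consider the policy that takes the optimal action for $\bar x$ in period 1, and thereafter stops when $\hat D_t(x)\ge-\gamma$. Its gap is at most*
$$2\gamma+\lambda\sum_{t=2}^T\int_{\mathcal X}e_t,\qquad\text{where } e_t=(|D_t-\hat D_t|-\gamma)^+.$$

*Proof.* Let $J_t^\pi$ be the value of the policy from period $t$. Where it stops, $J_t^*-J_t^\pi=(-D_t)^+$. Where it continues, $J_t^*-J_t^\pi$ equals $D_t^+$ plus $\beta$ times the conditional expectation of $J_{t+1}^*-J_{t+1}^\pi$. The gap is therefore the expected discounted sum of these one-period losses.

The loss in period 1 is zero. Later, continuing loses at most $e_t$ and stopping loses at most $2\gamma+e_t$. The policy stops at most once, and $x(t)$ has density at most $\lambda$ for $t\ge2$. ∎

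We also need a tail estimate. If $Y$ is $\sigma$-subgaussian, the inequality $u^+\le e^{\theta u-1}/\theta$ with $\theta=\sqrt{2\ell}/\sigma$ gives
$$\lambda T\,\mathbb E\big(|Y|-\sigma\sqrt{2\ell}\big)^+\le\frac{\sigma}{\sqrt{2\ell}}.\tag{2}$$

**Proof of Theorem 1(a).** Let $m=\lceil4L\sqrt s/\epsilon\rceil$. Divide $\mathcal X$ into cubes of side $h=1/m$, and let $\hat D_t$ equal the average of $D_t$ on each cube.

If $\ell>n$, take $\gamma=2Lh\sqrt n$ in Lemma EC.1. Then $e_t=0$, and the gap is at most $4Lh\sqrt s\le\epsilon$.

Suppose that $\ell\le n$. Applying the normal distribution function coordinatewise shows that the uniform law on a cube is an $h/\sqrt{2\pi}$-Lipschitz image of a standard Gaussian. Hence $D_t-\hat D_t$ is $Lh$-subgaussian on each cube. With $\gamma=Lh\sqrt{2\ell}$, Lemma EC.1 and (2) bound the gap by
$$Lh\big(2\sqrt{2\ell}+1/\sqrt{2\ell}\big)\le4Lh\sqrt s\le\epsilon.$$

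Binary search on $t$, and then on each coordinate, implements the policy with at most $Tm^n$ leaves and depth at most $\lceil\log_2T\rceil+n\lceil\log_2m\rceil$. Finally, $m\le5L\sqrt s/\epsilon$ and $\lceil\log_2m\rceil\le\log_2(L\sqrt s/\epsilon)+3$. ∎

**Proof of Theorem 3(a) and (c).** Put $R=4L\ell/\epsilon$. We use the basis functions $\prod_i\cos(\pi j_ix_i)$ with $j\in\mathbb Z_{\ge0}^n$ and $\|j\|\le R$.

Fix $t$. Extend $D=D_t$ to $\mathbb R^n$ so that it is even and 2-periodic in each coordinate. The extension is $2L$-Lipschitz, and its averages over the torus $\mathbb R^n/2\mathbb Z^n$ equal its averages over $\mathcal X$. Let $G$ be a standard Gaussian vector, let $h=\sqrt{2\ell}/(\pi R)$, and define $\tilde D(x)=\mathbb ED(x+hG)$.

We bound the smoothing error by a variant of the Maurey–Pisier argument (Pisier 1986). For $X$ uniform on the torus and independent of $G$, almost surely
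$$D(X+hG)-D(X)=h\int_0^1\langle\nabla D(X+uhG),G\rangle\,du.$$
For each $u$, the point $X+uhG$ is uniform on the torus and independent of $G$. Jensen's inequality gives
$$\mathbb Ee^{\theta(\tilde D-D)(X)}\le\mathbb Ee^{\theta h\langle\nabla D(X),G\rangle}\le e^{\theta^2(2Lh)^2/2}.$$

Let $\hat D$ be the part of the Fourier series of $\tilde D$ with $\|j\|\le R$. By evenness it lies in the span of our basis. Smoothing multiplies the coefficient $b_j$ of $e^{i\pi\langle j,x\rangle}$ in $D$ by $e^{-\pi^2h^2\|j\|^2/2}$. Parseval's identity gives $\sum_j\pi^2\|j\|^2|b_j|^2\le4L^2$. Therefore
$$\|\tilde D-\hat D\|_{L_1(\mathcal X)}\le\|\tilde D-\hat D\|_{L_2(\mathcal X)}\le e^{-\ell}\frac{2L}{\pi R}.$$

Apply Lemma EC.1 with $\gamma=2Lh\sqrt{2\ell}$, using (2) and the bound $e_t\le(|D-\tilde D|-\gamma)^++|\tilde D-\hat D|$. The gap is at most $(4\ell+2)\,2L/(\pi R)\le\epsilon$. The basis contains the constant function, so the policy belongs to the architecture.

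Each index satisfies $\sum_ij_i\le R^2$, so there are at most $(n+1)^{R^2}$ indices. This proves (c).

For (a), suppose first that $\ell\le n$. The restriction on $\epsilon$ gives $R\ge\sqrt n$, and the number of indices is at most
$$e^{n/2}\Big(\sum_{i\ge0}e^{-ni^2/2R^2}\Big)^n\le\Big(\sqrt e\,\big(1+R\sqrt{\pi/2n}\big)\Big)^n\le\Big(\frac{4R}{\sqrt n}\Big)^n.$$
If $\ell>n$, then $s=n$. In this case we use the indicators of the at most $(5L\sqrt n/\epsilon)^n$ cubes from the proof of Theorem 1(a). ∎

## EC.2. Proof of Proposition 1

Let $g(x)=(x_1-\frac12)^+$ and $\bar x=0$. Put $\mathcal X_{\rm lo}=\{x_1\le\frac12\}$ and $\mathcal X_{\rm hi}=\{x_1\ge\frac34\}$. Write $U_S$ for the uniform law on $S$. The mean of $g$ under $U_{\mathcal X_{\rm hi}}$ is $3/8$.

Let $A_t$ be the section of $A$ in period $t$, with $A_1=A_T=\emptyset$. Set
$$\alpha=10^{-4},\qquad\alpha_t=\alpha\frac{|A_t|}{|A|},\qquad\nu_t=(1-\alpha_t)U_{\mathcal X_{\rm lo}}+\alpha_tU_{A_t},$$
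omitting the last term if $|A_t|=0$.

*Target continuation values.* The function equal to $\eta\varphi(t,\cdot)$ on $A_t$ and to zero on $\mathcal X_{\rm lo}$ is 1-Lipschitz. Indeed, opposite labels are at least $2\eta$ apart, and $Q_0$ is at distance $1/16$ from $\mathcal X_{\rm lo}$. Extend it to a 1-Lipschitz function $u_t$ on $\mathcal X$, and put $c_t=\min\{g-u_t,3/16\}$. Then $c_t$ is 2-Lipschitz and vanishes on $\mathcal X_{\rm lo}$. On $A_t$ it equals $g-\eta\varphi\in[1/32,5/32]$.

*Transitions.* Set $V_T=0$. Working backward from $t=T-1$, define
$$V_t=\int J_{t+1}^*\,d\nu_{t+1},\qquad p_t(x)=\frac{(c_t(x)-V_t)^+}{3/8-V_t}.$$
From state $x$ in period $t$, the next state has law $p_t(x)U_{\mathcal X_{\rm hi}}+(1-p_t(x))\nu_{t+1}$.

We claim that $0\le V_t\le\sum_{t'>t}\alpha_{t'}$ and $0\le J_t^*\le\frac12$, and that $J_t^*$ equals $V_t$ on $\mathcal X_{\rm lo}$ and $g$ on $\mathcal X_{\rm hi}$. This holds at $T$. If it holds at $t+1$, then $0\le V_t\le V_{t+1}+\alpha_{t+1}\le\alpha$. Hence $0\le p_t\le\frac12$, and
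$$C_t^*=\tfrac38p_t+(1-p_t)V_t=\max\{V_t,c_t\}\le\tfrac3{16}.$$
Since $g\ge1/4$ on $\mathcal X_{\rm hi}$, the claim follows at $t$.

In particular, $C_t^*$ is 2-Lipschitz, and $g-C_t^*=\eta\varphi$ on $A_t$. The transition density is at most 2 on $\mathcal X_{\rm lo}\cup\mathcal X_{\rm hi}$, at most $\alpha/|A|\le\lambda$ on $A_{t+1}$, and zero elsewhere. We have therefore defined a call instance.

*Cost of errors.* Let $\xi$ be the first period in which the process is outside $\mathcal X_{\rm lo}$. Since $p_t=0$ on $\mathcal X_{\rm lo}$, we have $\Pr(\xi=t)\ge(1-\alpha)\alpha_t$. Given $\xi=t$, the state is uniform on $A_t$. Unrolling the recursion for $V_t$ gives
$$J_1^*(\bar x)=V_1=\mathbb E[J_\xi^*(x(\xi));\,\xi<T].$$

A policy that stops before $\xi$ earns zero. Otherwise its conditional expected reward is at most $g(x(\xi))$ or $C_\xi^*(x(\xi))$, according to the action it prescribes at $(\xi,x(\xi))$. Both quantities are nonnegative, so this bound is valid in either case. At an error, the bound equals $J_\xi^*(x(\xi))-\eta$. A policy with error set $E$ thus has gap at least $(1-\alpha)\alpha\eta|E|/|A|$. If $|E|\ge|A|/8$, this exceeds $10^{-5}\eta=\epsilon$. ∎

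## EC.3. Proof of Proposition 2

We need two lemmas. The first is an application of Gaussian smoothing of lattices (Banaszczyk 1993, Micciancio and Regev 2007).

**Lemma EC.2.** *For every $k\ge1$ there are closed sets $S_+,S_-\subset\mathbb R^k$ at distance at least $r=\sqrt k/120$, and a number $v\ge80^{-k}$, with the following property. Every Gaussian law $N(\mu,\sigma^2I_k)$ with $\sigma\ge\frac12$ gives each of $S_+$ and $S_-$ a probability between $0.99v$ and $1.01v$.*

*Proof.* By Minkowski–Hlawka, there is a lattice $\Gamma^*$ with minimum distance at least $2\sqrt k$ and determinant at most $9^k$. Its dual $\Gamma$ has determinant at least $9^{-k}$, which exceeds the volume of a ball of radius $3r$. Some point $y$ is therefore at distance at least $3r$ from $\Gamma$. Let $S_+$ be the closed $r$-neighborhood of $\Gamma$, and let $S_-=y+S_+$. These sets are at distance at least $r$ and have a common density $v$.

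By Poisson summation, the density of $N(\mu,\sigma^2I_k)$ modulo $\Gamma$ differs from the uniform density by a relative error of at most $\sum_{u\in\Gamma^*\setminus\{0\}}e^{-2\pi^2\sigma^2\|u\|^2}$. By packing, at most $(2i+3)^k\le5^{ik}$ vectors of $\Gamma^*$ have norm in $[2i\sqrt k,2(i+1)\sqrt k)$, for $i\ge1$. The error is thus at most $\sum_{i\ge1}5^{ik}e^{-2\pi^2i^2k}<0.01$.

Finally, take $\mu=0$ and $\sigma=\frac12$. For a standard Gaussian vector $G$,
$$1.01v\ge\Pr(\|G\|\le2r)\ge\Pr(|G_1|\le1/60)^k\ge0.013^k,$$
so $v\ge80^{-k}$. ∎

Let $\kappa_x$, for $x\in\mathbb R^n$, be vectors spanning a Hilbert space, with $\langle\kappa_x,\kappa_y\rangle=e^{-\|x-y\|^2/2}$. Consider a centered Gaussian field with this covariance. Given its values at $x_1,\dots,x_m$, its conditional standard deviation at $x$ is the distance from $\kappa_x$ to the span of $\kappa_{x_1},\dots,\kappa_{x_m}$. The next lemma shows that the set where this distance is small has no more volume than a ball whose radius does not depend on $n$.

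**Lemma EC.3.** *Let $a\ge1$ be an integer, and let $E$ be a subspace of dimension at most $m=(2n)^a$. Then*
$$\big|\{x:\operatorname{dist}(\kappa_x,E)<\tfrac12\}\big|\le(C_a/\sqrt n)^n.$$

*Proof.* We combine a trace bound with powers of inner products, in the spirit of the rank bounds of Alon (2003). Let $W,W'$ be independent copies of a bounded random vector, and let $P$ be an orthogonal projection of rank at most $m$. The Cauchy–Schwarz inequality for the Hilbert–Schmidt inner product gives
$$\mathbb E\|PW\|^2=\operatorname{tr}\big(P\,\mathbb E[W\otimes W]\big)\le\big(m\,\mathbb E\langle W,W'\rangle^2\big)^{1/2}.\tag{3}$$
It suffices to bound $|Y|$ for each bounded Borel subset $Y$ of the set in the lemma with $|Y|>0$. Put $\theta=\sqrt n$, $q=2a+2$ and $R=\sqrt{8q}$.

*Step 1: choosing a center.* Let $X,X'$ be independent and uniform on $Y$. The projection of $\kappa_X$ on $E$ has squared norm at least $3/4$. By (3), $\mathbb Ee^{-\|X-X'\|^2}\ge1/(2m)$. Jensen's inequality then gives $\mathbb Ee^{-\theta\|X-X'\|^2}\ge(2m)^{-\theta}$.

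The function $H(z)=\int_Ye^{-\theta\|x-z\|^2}dx$ is continuous and vanishes at infinity, so it attains its maximum. The kernel is translation invariant, so we may assume that the maximum is at $0$. Then
$$H(0)\ge\mathbb EH(X')\ge(2m)^{-\theta}|Y|.\tag{4}$$
Let $\nu$ be the probability measure with density $e^{-\theta\|x\|^2}/H(0)$ on $Y$. Completing the square and using maximality, we obtain for every $b\in\mathbb R^n$
$$\int e^{\langle b,x\rangle}d\nu=e^{\|b\|^2/4\theta}\,\frac{H(b/2\theta)}{H(0)}\le e^{\|b\|^2/4\theta}.$$
Hence, for every unit vector $u$, we have $\nu(|\langle u,x\rangle|>y)\le2e^{-\theta y^2}$, and so
$$\int\langle u,x\rangle^{2q}d\nu\le2\,q!\,\theta^{-q}.\tag{5}$$

*Step 2: at least half of $\nu$ lies within distance $R$ of the center.* Suppose otherwise. Now let $X,X'$ be independent with the law $\nu$ conditioned on $\|x\|>R$, and let $\omega$ be the cosine of the angle between them. Conditioning on $X'$ and applying (5) gives
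$$\mathbb E\omega^{2q}\le4\,q!\,(\theta R^2)^{-q}\le4(8\theta)^{-q}=4(64n)^{-(a+1)}\le\frac1{16m}.$$

Up to isometry, $\kappa_x=e^{-\|x\|^2/2}\bigoplus_{i\ge0}x^{\otimes i}/\sqrt{i!}$. Let $\Pi$ be the projection on the summands with $i\ge q$. Then $\|\Pi\kappa_x\|^2$ is the probability that a Poisson variable of mean $\|x\|^2$ is at least $q$. For $\|x\|^2\ge8q$, this is at least $3/4$ by Chebyshev's inequality. Moreover,
$$|\langle\Pi\kappa_X,\Pi\kappa_{X'}\rangle|\le e^{-(\|X\|^2+\|X'\|^2)/2}\sum_{i\ge q}\frac{(|\omega|\,\|X\|\,\|X'\|)^i}{i!}\le|\omega|^q.$$
Apply (3) to $W=\Pi\kappa_X$ and the projection on $\Pi E$. This yields
$$\tfrac14\ge\mathbb E\operatorname{dist}(\kappa_X,E)^2\ge\mathbb E\operatorname{dist}(\Pi\kappa_X,\Pi E)^2\ge\tfrac34-\tfrac14,$$
a contradiction.

*Step 3: the volume bound.* The density of $\nu$ is at most $1/H(0)$. By Step 2, $H(0)$ is therefore at most twice the volume of a ball of radius $R$. With (4),
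$$|Y|\le2(2m)^{\sqrt n}\big(R\sqrt{2\pi e/n}\big)^n.$$
Since $\sqrt n\ln(2m)\le2(a+1)n$, the lemma follows. ∎

**Proof of Proposition 2.** Take $S_\pm$, $r$ and $v$ from Lemma EC.2. For each period $t$, let $f_t:\mathbb R^n\to\mathbb R^k$ have independent coordinates, each a continuous centered Gaussian field with covariance $e^{-\|x-y\|^2/2}$. Fields for different periods are independent. Put
$$\delta=10^{-3}\sqrt{k/n},\qquad F(t,x)=f_t\Big(\frac{\delta x}{2\eta}\Big).$$
Call $(t,x)$ *regular* if $\|F(t,y)-F(t,x)\|<r$ for all $y\in\mathbb R^n$ with $\|y-x\|\le2\eta$. Let $\varphi=\pm1$ at the regular points of $Z$ where $F\in S_\pm$, and let $\varphi=0$ elsewhere. This labeling is $\eta$-separated for every realization. Below we use the bound $v/100\ge e^{-9n}$.

*Step 1: almost all points are regular.* Consider the process $\langle u,f_t(y)-f_t(0)\rangle$, indexed by $\|u\|=1$ and $\|y\|\le\delta$. Its variances are at most $\delta^2$, and its mean-square increments are at most $2\|y-y'\|^2+2\delta^2\|u-u'\|^2$. Compare it with $\sqrt2(\langle G,y\rangle+\delta\langle G',u\rangle)$, where $G$ and $G'$ are independent standard Gaussian vectors. By Sudakov–Fernique, its expected supremum is at most $\sqrt2\delta(\sqrt n+\sqrt k)\le3\delta\sqrt n$.

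Since $r\ge8\delta\sqrt n$, Borell–TIS and stationarity show that each point is irregular with probability at most $e^{-25n/2}\le v/100$. Consequently,
$$\mathbb E\int_Z|\varphi|\ge1.97v|Z|.\tag{6}$$

*Step 2: large sets contain no excess of either label.* Let $m=7((2n)^a+10n)\le(2n)^{a+6}$. Suppose that $F$ has been observed at no more than $m$ points. At any point, the conditional law of $F$ has the form $N(\mu,\sigma^2I_k)$. In a period with no observations, $\sigma=1$. In each of the at most $m$ other periods, Lemma EC.3 bounds the volume of $\{\sigma<\frac12\}$. After rescaling, the total measure of this set is at most
$$w_1=m\Big(\frac{2\eta}{\delta}\Big)^n\Big(\frac{C_{a+6}}{\sqrt n}\Big)^n=m(2000\,C_{a+6})^nw.$$

Call $K\in\mathcal K$ *large* if $|K|\ge100w_1/v$. Fix a large $K$, and draw $z_1,\dots,z_m$ uniformly from $K$, independently of each other and of $F$. Condition on the pairs $(z_j,F(z_j))$ for $j<i$. The point $z_i$ falls in $\{\sigma<\frac12\}$ with probability at most $v/100$. By Lemma EC.2, the conditional probability that $F(z_i)\in S_+$ is therefore at most $1.02v$. Hence
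$$\mathbb E\left(\frac{|K\cap F^{-1}(S_+)|}{|K|}\right)^m=\Pr\big(F(z_1),\dots,F(z_m)\in S_+\big)\le(1.02v)^m.$$
By Markov's inequality, the ratio on the left exceeds $1.2v$ with probability at most $0.85^m$. The same holds for $S_-$.

Let $\mathcal G$ be the event that both ratios are at most $1.2v$ for every large $K$. Since $0.85^7<1/e$, this event fails with probability at most $2\,\#\mathcal K\cdot0.85^m\le2e^{-10n}\le v/100$.

*Step 3: choosing a realization.* We have $|\varphi|\le1$. By (6), some realization in $\mathcal G$ therefore has $\int_Z|\varphi|\ge1.96v|Z|$. Fix it and put $\rho=1.2v$. The first inequality in (1) holds, and it forces $\rho\le1$.

For a large $K$,
$$\Big|\int_K\varphi\Big|\le\max_\pm|K\cap F^{-1}(S_\pm)|\le\rho|K|.$$
For any other $K\in\mathcal K$, we have $|\int_K\varphi|\le|K|\le100\cdot80^nw_1\le C_a^nw$. Changing $K$ by a set of measure $w$ adds at most $2w$ to these bounds, which we absorb into $C_a^nw$. ∎

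## EC.4. Lower bounds for trees

In this section $L=2$, $\eta=10^5\epsilon$, $k=\lceil s/5\rceil$ and $w=(\eta/\sqrt k)^n$. Then $k\le n$, and the hypothesis $\epsilon\le10^{-7}L$ gives $\eta\le1/32$.

**Lemma EC.4.** *Let $\varphi$ be an $\eta$-separated labeling of $Z_0$ with $\int|\varphi|\ge1.5\rho|Z_0|$, where $\rho\ge80^{-k}$. There is a call instance with the following property. Suppose that an $\epsilon$-optimal policy is constant on each of $N$ sets partitioning $Z_0$, and that for some $B>0$ each of these sets $K$ satisfies $|\int_K\varphi|\le\rho|K|+B^nw$. Then $N\ge T\big(cL\sqrt s/(B\epsilon)\big)^n$.*

*Proof.* Since $|Z_0|\ge T/48$, the set $A=\{\varphi\ne0\}$ has $|A|\ge80^{-k}T/32$. Also $80^k\le80e^s\le80\lambda T$. Thus $\lambda|A|\ge1/2560$, and we can take the instance of Proposition 1.

Let $\chi=1$ where the policy stops and $\chi=-1$ elsewhere. The error set has measure less than $|A|/8$, so
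$$\tfrac34|A|\le\int_{Z_0}\chi\varphi\le\rho|Z_0|+NB^nw\le\tfrac23|A|+NB^nw.$$
Hence $N\ge80^{-n}T/(384B^nw)$. The claim follows because $k\ge s/5$. ∎

**Proof of Theorem 1(b).** We apply Proposition 2 on a small tile and repeat the labeling with alternating signs. This keeps $\#\mathcal K$ independent of $T$ and $\epsilon$.

*One tile.* Put $b=200n\eta$ and $Q=[0,b-2\eta]^n$, so that $|Q|\ge0.99b^n$. Divide each side of $Q$ into $\lceil2nb^n/w\rceil$ equal intervals, and let $\mathcal K$ consist of the boxes with vertices on this grid. Every box in $Q$ differs from a member of $\mathcal K$ by measure at most $w$. Since $b^n/w=(200n\sqrt k)^n$, we have $\ln\#\mathcal K=O(n^2\ln(2n))$. Proposition 2, with one period and an absolute value of $a$, gives a labeling $\varphi_0$ of $Q$ that satisfies (1) for every box in $Q$ with an absolute constant $C$.

*Repetition in space.* Set $\varphi_0=0$ on $[0,b)^n\setminus Q$. Extend it to $\mathbb R^n$ by
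$$\varphi_0(x+bj)=(-1)^{j_1+\dots+j_n}\varphi_0(x),\qquad j\in\mathbb Z^n.$$
Different copies of $Q$ are at least $2\eta$ apart, so the extension is $\eta$-separated. Its integral over any axis-parallel segment of length $2b$ is zero. We can therefore shorten every side of a bounded box $K$ to length less than $2b$ without changing $\int_K\varphi_0$. The shortened box meets at most $3^n$ tiles, so
$$\Big|\int_K\varphi_0\Big|\le\rho|K|+(3C)^nw.\tag{7}$$
The mean of $|\varphi_0|$ over a tile is at least $0.99\cdot1.6\rho\ge1.5\rho$. By averaging over translations, we may translate $\varphi_0$ so that $\int_{Q_0}|\varphi_0|\ge1.5\rho|Q_0|$. Inequality (7) is unaffected.

*Repetition in time.* Define $\varphi(t,x)=(-1)^t\varphi_0(x)$ on $Z_0$. Each leaf of a tree policy meets $Z_0$ in the product of an interval of periods and a box. The signs $(-1)^t$ sum to $0$ or $\pm1$ over any interval. By (7), Lemma EC.4 applies to every $\epsilon$-optimal tree policy with $B=3C$. The depth bound follows because a tree with $N$ leaves has depth at least $\log_2N$. ∎

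**Proof of Theorem 2.** Put $d=\lceil d^*\rceil$ and $\zeta=w/(dT)$. By hypothesis, $d$ and $\ln(1/\zeta)$ are bounded by powers of $2n$ whose exponents depend only on $a$.

Use Haussler's bound to choose a $\zeta$-net $\mathcal N$ of $\mathcal H$ under the uniform law on $Z_0$. Let $\mathcal K$ consist of all intersections of $Z_0$ with at most $d$ members of $\mathcal N$ or their complements. Then
$$\ln\#\mathcal K\le d\ln(2\,\#\mathcal N+1)\le(2n)^{a'}$$
for an integer $a'$ that depends only on $a$. Apply Proposition 2 to $Z_0$ and $\mathcal K$, and take the instance of Lemma EC.4.

Consider an $\epsilon$-optimal $\mathcal H$-tree. If its depth exceeds $d$, there is nothing to prove. Otherwise, replace each split by a nearest member of $\mathcal N$. This shows that each leaf, intersected with $Z_0$, differs from a member of $\mathcal K$ by measure at most $d\zeta|Z_0|\le w$. By (1) and Lemma EC.4, the tree has at least $T(cL\sqrt s/(C_{a'}\epsilon))^n$ leaves. Its depth is therefore at least $d^*-C_an$. ∎

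## EC.5. Proof of Theorem 3(b)

Again let $L=2$ and $\eta=10^5\epsilon$. For a small enough $c_0$, we have $\eta\le1/32$ and $3000\eta\sqrt n\le s$.

*Many separated sets.* We use a version of random ball carving (Charikar et al. 1998). Put $R=4\eta n/s$. Take a Poisson point process in $\mathbb R^n$ with one expected point per ball of radius $R$. The *cell* of a point $z$ of the process consists of those $x\in Q_0$ such that $\|x-z\|\le R-2\eta$ and no other point of the process lies within distance $R$ of $x$.

Different cells are at least $2\eta$ apart, and each has volume at most $w_0=(17\eta\sqrt n/s)^n$. A given $x\in Q_0$ belongs to a cell with probability
$$e^{-1}\Big(1-\frac s{2n}\Big)^n\ge e^{-1}2^{-s}.$$
Fix a realization in which the cells have total volume at least $v_0=2^{-s}/(16e)$. We have
$$\frac{v_0}{2w_0}\ge\Big(\frac{s}{3000\eta\sqrt n}\Big)^n\ge1.$$
Put $m=\lfloor v_0/(2w_0)\rfloor\ge v_0/(4w_0)$. Merge cells greedily into $m$ groups, each of volume in $[w_0,2w_0)$, and trim each group to volume $w_0$. Copying these groups to the periods $2,\dots,T-1$ gives
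$$M=(T-2)m\ge\frac T6\Big(\frac{s}{3000\eta\sqrt n}\Big)^n$$
subsets of $Z_0$ of equal measure. Their union $A$ satisfies $\lambda|A|\ge\lambda Tv_0/12\ge10^{-4}$.

*Counting traces.* Each of the $2^M$ assignments of signs to these sets is an $\eta$-separated labeling. By Proposition 1, the policy class contains, for each assignment, a policy that errs on less than one eighth of $A$.

Draw one uniform point from each of the $M$ sets. For a fixed assignment, Markov's inequality shows that its policy errs on at most $M/4$ of these points with probability at least $1/2$. Hence, for some choice of the points, at least half of all assignments lie within Hamming distance $M/4$ of a trace of the class. By Hoeffding's inequality, a Hamming ball of this radius contains at most $2^Me^{-M/8}$ assignments. If the class has finite VC dimension $V$, the Sauer–Shelah bound gives
$$\tfrac12e^{M/8}\le\sum_{i\le V}\binom Mi\le16^V\Big(\frac{17}{16}\Big)^M\le16^Ve^{M/16}.$$
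Opposite assignments require different policies, so $V\ge1$. It follows that $V\ge M/60\ge T\big(cLs/(\epsilon\sqrt n)\big)^n$. ∎
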